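# How far barrier Hessians fall short of the largest dual inscribed ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given interior points $\bar x$ and $\bar s$ of a cone and its dual, Todd asked for dual ellipsoidal norms that maximize the product of the inscribed radii at these points. He showed that on a symmetric cone a Hessian of the barrier is optimal. We study general cones, letting both the barrier and the point where its Hessian is taken be chosen freely. In each dimension $n$ we construct a polyhedral cone, and a self-dual cone, on which every logarithmically homogeneous self-concordant barrier with parameter $\theta$ has a pair $(\bar x,\bar s)$ at which all its Hessians miss the optimum by a factor $\Omega(\sqrt{n/\ln(n\theta)})$. Conversely, for $n^{11}\le\theta\le\exp(n)$, every regular cone has a barrier whose best Hessian always loses only $O(\sqrt{n/\ln\theta})$. A bounded loss on all cones therefore requires an exponential parameter, and this suffices. If rank-$k$ corrections are allowed, applied to Hessians within a factor $n\theta$ of optimal, the order becomes $\max\{1,\sqrt{n/(k+\ln\theta)}\}$ for $\theta\ge n^{11}$.

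## 1 Introduction

Let $E$ be a real vector space of dimension $n\ge2$ with dual $E^*$. Let $K\subseteq E$ be a regular (closed, convex, solid and pointed) cone with dual cone $K^*$. By a *scaling* we mean a self-adjoint positive definite operator $H:E\to E^*$. It defines the dual norms
$$\|h\|_H:=\langle Hh,h\rangle^{1/2},\qquad \|u\|_H^*:=\langle u,H^{-1}u\rangle^{1/2}.$$
For $\bar x\in\operatorname{int}K$ and $\bar s\in\operatorname{int}K^*$, let $\alpha_{\bar x}(H)$ and $\alpha_{\bar s}(H)$ be the radii, in these norms, of the largest balls about $\bar x$ and $\bar s$ that lie in $K$ and $K^*$.

Such balls serve as trust regions in primal-dual interior-point methods. Because the norms are dual, one matrix factorization handles both the primal and the dual subproblem. This led Todd [15] to study
$$\pi(H):=\alpha_{\bar x}(H)\,\alpha_{\bar s}(H),\qquad \rho(\bar x,\bar s):=\sup_H\pi(H).$$
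We call $\rho(\bar x,\bar s)/\pi(H)$ the *loss* of $H$ at $(\bar x,\bar s)$. It is unchanged when $H$, $\bar x$ or $\bar s$ is multiplied by a positive number.

Todd proved that if $K$ is symmetric and $F$ is a self-scaled barrier, then $F''(w)$ has loss one, where $w$ is the scaling point of Nesterov and Todd [14]. He left general cones open, and proposed a Hessian $F''(w)$ for hyperbolicity cones as well.

We ask whether his theorem extends even approximately. A poor barrier or a poor choice of $w$ would not settle this, so we allow every logarithmically homogeneous self-concordant barrier $F$, with parameter $\theta$ say, and every point of $\operatorname{int}K$.

We also allow low-rank corrections, which are a standard way to build scalings for nonsymmetric cones [16, 11, 2, 18]. For an integer $k\ge0$, let $\mathcal H_k$ consist of the scalings $H$ such that $\operatorname{rank}(H-F''(v))\le k$ for some $v$ whose Hessian has loss at most $n\theta$ at $(\bar x,\bar s)$. Put
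$$\Lambda_k(F):=\sup_{\bar x,\bar s}\ \inf_{H\in\mathcal H_k}\ \frac{\rho(\bar x,\bar s)}{\pi(H)}.$$
The primal scaling $F''(\bar x)$ and the dual scaling $F_*''(\bar s)^{-1}$ always meet the condition on $v$ (Lemma 2.1). Hence $\Lambda_0(F)$ is the worst-case loss of the best of *all* Hessians of $F$, and $\mathcal H_4$ contains the BFGS scalings of [2, 18].

Theorem 3.1 gives, for each $n$, a polyhedral cone and a self-dual cone on which every barrier satisfies
$$\Lambda_k(F)\ge c_0\sqrt{\frac{n}{k+\ln(n\theta)}}\qquad\text{for all }k.\tag{1.1}$$
Theorem 3.2 shows that, for each $\theta\ge n^{11}$, every regular cone has a barrier with
$$\Lambda_k(F)\le C\max\left\{1,\sqrt{\frac{n}{k+\ln\theta}}\right\}\qquad\text{for all }k.\tag{1.2}$$
Here $c_0$ and $C$ are positive absolute constants. With a polynomial parameter and a bounded rank, the best general form of Todd's theorem therefore has a loss of order $\sqrt{n/\ln n}$. This is so even if one keeps self-duality and gives up only homogeneity.

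Lim [10] found an explicit formula for the optimal product on symmetric cones, and Xie [17] studied the problem further. Nesterov [12] defined scaling points for general barriers. The closest negative results that we know concern exact properties. Myklebust and Tunçel [11, Section 6] showed, for the log-determinant barrier on a slice of the semidefinite cone, that a single Hessian need not satisfy both Nesterov-Todd secant equations. A theorem of Nesterov [5, Theorem 7.2] says that long-step Hessian estimates hold for both $F$ and $F_*$ only on symmetric cones. Neither result excludes a small loss. The complexity measure of [16, 3] compares a scaling with Hessians of the given barrier, whereas $\rho$ depends only on the cone and the two points.

Section 2 collects the facts we need. Section 3 proves (1.1) and (1.2), and Section 4 comments on their scope.

## 2 Preliminaries

We write $x\le x'$ for $x'-x\in K$, and similarly in $E^*$. The symbol $\preceq$ denotes the semidefinite order. For $x\in\operatorname{int}K$, let $|\cdot|_x$ be the norm whose unit ball is $I_x:=\{h:x\pm h\in K\}$. Let $B_H$ be the unit ball of $\|\cdot\|_H$.

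Minimizing a linear function over a ball, as in [15, Lemma 3.1], gives
$$\begin{aligned}\alpha_{\bar x}(H)\ge\alpha&\iff \alpha\|u\|_H^*\le\langle u,\bar x\rangle\ \text{ for all }u\in K^*,\\ \alpha_{\bar s}(H)\ge\alpha&\iff \alpha\|h\|_H\le\langle \bar s,h\rangle\ \text{ for all }h\in K.\end{aligned}\tag{2.1}$$
Consequently, for scalings $G$ and $H$,
$$B_G\subseteq\beta I_{\bar x}\ \text{ and }\ \alpha_{\bar x}(H)B_H\subseteq\beta'B_G\quad\Longrightarrow\quad\pi(G)\ge\frac{\pi(H)}{\beta\beta'}.\tag{2.2}$$
Indeed, $\alpha_{\bar x}(G)\ge1/\beta$, and $\|h\|_G\le\beta'\langle\bar s,h\rangle/\pi(H)$ on $K$.

A *$\theta$-barrier* is a $C^3$ function $F$ on $\operatorname{int}K$ that has positive definite Hessian, tends to $+\infty$ at $\partial K$, and satisfies
$$F(tx)=F(x)-\theta\ln t,\qquad |D^3F(x)[h,h,h]|\le2\,(D^2F(x)[h,h])^{3/2}.$$
We abbreviate $\|\cdot\|_{F''(v)}$ to $\|\cdot\|_v$.

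The following facts are standard [13]. We have $\theta\ge1$ and $\|v\|_v=\|F'(v)\|_v^*=\sqrt\theta$. Also $F''(tv)=t^{-2}F''(v)$, so positive multiples of Hessians are Hessians. The conjugate $F_*$ is a $\theta$-barrier for $K^*$, the map $-F'$ is a bijection between the interiors, and $F_*''(-F'(v))=F''(v)^{-1}$. The unit ball of $\|\cdot\|_v$ about $v$ lies in $K$, and
$$\|v'-v\|_v\le\tfrac12\quad\Longrightarrow\quad \tfrac14F''(v)\preceq F''(v')\preceq4F''(v).\tag{2.3}$$

The unit ball property of $F_*$, together with (2.1), gives $\|h\|_v\le\langle-F'(v),h\rangle$ for $h\in K$. Writing $2h=(y+h)-(y-h)$, we deduce
$$y\pm h\in K\quad\Longrightarrow\quad\|h\|_v\le\sqrt\theta\,\|y\|_v.\tag{2.4}$$
In particular, $|h|_v\le\|h\|_v\le\theta|h|_v$.

**Lemma 2.1** *The Hessians $F''(\bar x)$ and $F_*''(\bar s)^{-1}$ have loss at most $\theta$.*

**Proof:** For any scaling $H$ and any $h\in K$,
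$$\|h\|_{\bar x}\le\theta|h|_{\bar x}\le\theta\|h\|_H/\alpha_{\bar x}(H)\le\theta\langle\bar s,h\rangle/\pi(H).$$
Since $\alpha_{\bar x}(F''(\bar x))\ge1$, the first claim follows from (2.1). The second is its dual. $\square$

The upper bound uses three more published results.

- Every regular cone of dimension $n$ has an $n$-barrier [6].
- Suppose the Euclidean unit ball is the ellipsoid of largest volume in a symmetric convex body in $\mathbb R^n$. Then there are unit vectors $u_i$, with $|\langle u_i,\cdot\rangle|\le1$ on the body, and weights $c_i>0$ such that $\sum c_iu_iu_i^T=I$ [8].
- An $n\times n$ matrix of independent standard Gaussians has expected operator norm at most $2\sqrt n$ [4].

## 3 Results

We begin with the lower bound. The points $\bar x$ and $\bar s$ will encode two independent lists of sign vectors, and a good scaling must be fitted to both lists. We store the lists in the same second-order cone. Its geometry forces every usable Hessian to be close to a member of a small family that depends on only one of the lists.

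Let $n\ge100$, $j:=\lfloor n/3\rfloor-1$ and $d:=n-1-2j\ge j+2$. We take
$$E=E^*=E_0\oplus E_1\oplus E_2,\qquad E_0=\mathbb R^{1+d},\quad E_1\cong E_2\cong\mathbb R^j,$$
with Euclidean norm $\|\cdot\|$. For $\iota=1,2$, let $e^\iota_1,\dots,e^\iota_j$ be the coordinate vectors of $E_\iota$, and let $\Sigma_\iota\subset E_\iota$ consist of the vectors with all coordinates $\pm j^{-1/2}$.

Let $\mathcal L:=\{(y_0;\tilde y):y_0\ge\|\tilde y\|\}\subset E_0$ and $\bar e:=(\sqrt2;0)$. Then $\langle\bar e,y\rangle\ge\|y\|$ on $\mathcal L$, and $\mathcal L$ contains the unit ball of $E_0$ about $\bar e$. A unit vector $\omega\in\mathbb R^d$ gives orthonormal vectors $p=(1;\omega)/\sqrt2$ and $q=(1;-\omega)/\sqrt2$ in $\mathcal L$, with $p+q=\bar e$. If $y_\perp$ is the part of $y\in E_0$ orthogonal to both, then
$$\Delta(y):=\tfrac12(y_0^2-\|\tilde y\|^2)=\langle p,y\rangle\langle q,y\rangle-\tfrac12\|y_\perp\|^2.\tag{3.1}$$

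A *label* of type $\iota\in\{1,2\}$ and length $R\in\{1,\dots,j\}$ is a sequence $a=(g_1,\dots,g_R)$ in $\Sigma_\iota$. Set
$$\xi_a:=\frac12\Big(\sum_r2^{-r}g_r;\ \frac{2R+\iota}{2j+2}\Big)\in\mathbb R^{j+1},\qquad \omega_a:=\big(\xi_a;\sqrt{1-\|\xi_a\|^2};0\big)\in\mathbb R^d,$$
and let $p_a,q_a$ correspond to $\omega_a$. Since $\|\xi_a\|^2\le\frac12$, any two labels satisfy
$$\langle\omega_a,\omega_b\rangle\ge0,\qquad\langle p_a,p_b\rangle=\langle q_a,q_b\rangle\ge\tfrac12.$$

If $b\ne a$, then $\|\omega_a-\omega_b\|\ge2^{-R}/n$. When the types or lengths differ, the last coordinate of $\xi$ shows this. Otherwise it holds because the sums $\sum_r\pm2^{-r}$ are distinct odd multiples of $2^{-R}$. Define
$$T_a:=4^{R+1}n^4,\qquad x_a:=p_a+T_aq_a.$$
As $\langle q_a,p_b\rangle=\|\omega_a-\omega_b\|^2/4$, we obtain
$$\langle x_a,p_a\rangle=1,\qquad\langle x_a,p_b\rangle\ge n^2\ \ (b\ne a),\qquad\langle x_a,y\rangle\ge\|y\|\ \ (y\in\mathcal L).\tag{3.2}$$

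To the label $a$ we also attach a finite set and an operator on $E_\iota$:
$$D_a:=\{0,g_1,\dots,g_R\}\cup\{j^{-1/2}e_i^{\iota},\ j^{1/2}e_i^{3-\iota}:1\le i\le j\},\qquad Q_a:=j^{-1}I+\sum_rg_rg_r^T.$$
Let $\mathcal D$ be the set of all vectors $2p_a+f$ with $a$ a label and $f\in D_a$.

Call $(a,b)$ *matched* if $a$ has type 2, $b$ has type 1, and their lengths are equal, say to $R$. For such a pair put
$$\kappa:=\sqrt{R+1},\qquad H_{ab}:=I\oplus\kappa Q_b^{-1}\oplus\kappa^{-1}Q_a.$$
Let $C_{ab}$ be the $\|\cdot\|_{H_{ab}}$-ball about $x_a$, and $C^*_{ab}$ the $\|\cdot\|^*_{H_{ab}}$-ball about $x_b$, both of radius $\kappa^{-1/2}$. Let $\mathcal V$ be the union of $\mathcal L$, $\mathcal D$ and all these balls.

**Lemma 3.1** *Any two vectors of $\mathcal V$ have a nonnegative scalar product.*

**Proof:** We have $\langle f,f'\rangle\ge-1$ for all $f\in D_a$ and $f'\in D_b$, so $\langle2p_a+f,2p_b+f'\rangle\ge1$. Products of $\mathcal L$ with $\mathcal L\cup\mathcal D$ are nonnegative because $\mathcal L$ is self-dual in $E_0$.

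Now let $x_a+h\in C_{ab}$; the balls $C^*_{ab}$ are treated symmetrically. The eigenvalues of $Q_a$ and $Q_b$ lie in $[1/j,\kappa^2]$, so $\|h\|\le\sqrt j$. The $E_0$-part of $h$ has norm at most one, so products with $\mathcal L$ are nonnegative by (3.2). For $c\ne a$ and $f\in D_c$, (3.2) gives
$$\langle2p_c+f,x_a+h\rangle\ge2n^2-\sqrt{j(j+4)}>0.$$

For $f\in D_a$ we have $(\|f\|^*_{H_{ab}})^2\le\kappa$. When $f\in E_2$, this follows from $ff^T\preceq Q_a$. When $f\in E_1$, it holds because $Q_b$ has diagonal entries $\kappa^2/j$. Hence $\|2p_a+f\|^*_{H_{ab}}\le\sqrt{4+\kappa}\le2\sqrt\kappa$, and so $\langle2p_a+f,x_a+h\rangle\ge0$.

Finally, points of two balls centered at $x_a$ and $x_c$ have product at least $T_aT_c/2-2\sqrt j\,(T_a+T_c)-j>0$. $\square$

Let $\delta:=1/(8\max_aT_a^2)$. We work with any closed convex cone $K$ such that

(i) $K^*\supseteq\mathcal V$; and

(ii) $K$ contains $\mathcal D$, the balls $C_{ab}$ shrunk by one half about their centers, and the vectors $y+\delta\|y\|\bar e$ for $y\in\mathcal L$.

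Such a cone is regular and contains $\bar e$. For each matched pair it satisfies
$$\rho(x_a,x_b)\ge\pi(H_{ab})\ge\frac1{2\sqrt{R+1}}\ge\frac1n.\tag{3.3}$$

There is a self-dual choice. Following Barker and Foran [1], use Zorn's lemma to enlarge $\mathcal V$ to a maximal set $K$ with pairwise nonnegative products. Maximality gives $K=K^*$.

There is also a polyhedral choice. Take the cone generated by $\mathcal D$, by a polytope between each shrunken ball and $C_{ab}$, and by a polytope in $\mathcal L$ containing $\{y+\delta\bar e:y\in\mathcal L,\|y\|=1\}$. The last polytope exists because this set is compact and interior to $\mathcal L$ in $E_0$. All generators lie in $\mathcal V$, so Lemma 3.1 gives (i).

Fix $K$ satisfying (i) and (ii), fix any $\theta$-barrier $F$ for it, and put $M:=n^2\theta$.

**Lemma 3.2** *To each label $c$ one can assign a set $\mathcal N_c\subset\operatorname{int}K$ of at most $M^{10n}$ points with the following property. Suppose $(a,b)$ is matched and $F''(v)$ has loss at most $n\theta$ at $(x_a,x_b)$. Then, after $v$ is multiplied by a positive number, $\|v'-v\|_v\le\frac12$ for some $v'\in\mathcal N_a\cup\mathcal N_b$.*

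**Proof:** Let $\sigma$ be an integer power of two in $[1/(8M^2T_c),\,\theta T_c]$. There are at most $M$ such values. Let $S=S_{c,\sigma}$ be the linear map that fixes $p_c$ and $E_1\oplus E_2$, divides $q_c$ by $\sigma$, and divides the orthogonal complement of $p_c,q_c$ in $E_0$ by $\sqrt\sigma$. By (3.1), $S(\mathcal L)=\mathcal L$ and $\Delta(Sy)=\Delta(y)/\sigma$. Define
$$V_{c,\sigma}:=\{v\in\operatorname{int}K:\ \|Sv\|\le M^2,\ \ \|h\|_v\le M^6\|Sh\|\text{ for all }h\}.$$

Choose a maximal subset of $V_{c,\sigma}$ whose mutual distances in the norm $\|S\cdot\|$ exceed $1/(2M^6)$. By comparing volumes, it has at most $(1+4M^8)^n\le M^{9n}$ points. Each $v\in V_{c,\sigma}$ satisfies $\|v'-v\|_v\le\frac12$ for one of them. Let $\mathcal N_c$ be the union of these subsets over $\sigma$. It remains to show that the given $v$, rescaled, lies in some $V_{a,\sigma}$ or $V_{b,\sigma}$.

Put $T:=T_a=T_b$. By (3.3), $\pi(F''(v))\ge1/M$. Rescale $v$ so that $\alpha_{x_a}(F''(v))=1$. Then (2.1) gives
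$$\|u\|_v^*\le\langle u,x_a\rangle\quad(u\in K^*),\qquad\|h\|_v\le M\langle x_b,h\rangle\quad(h\in K).\tag{3.4}$$
In particular, $\|\bar e\|_v\le2MT$. For $h\in\mathcal L$, apply (3.4) to $h+\delta\|h\|\bar e$ and to $\bar e$. With (3.2) this yields
$$\|h\|_v\le M\langle x_b,h\rangle+4\delta MT\|h\|\le2M\langle x_b,h\rangle.\tag{3.5}$$
Write $v=y+z$ with $y\in E_0$ and $z\in E_1\oplus E_2$. Since $\mathcal L\subseteq K^*$, the $E_0$-part of any point of $K$ lies in $\mathcal L$, and $y$ is interior to $\mathcal L$.

We first bound $z$. Writing $f=(2p+f)-2p$ in (3.4) gives $\|f\|_v^*\le4$ on $D_a$ and $\|f\|_v\le4M$ on $D_b$. Each coordinate vector of $E_1\oplus E_2$ is a multiple, by at most $\sqrt j$, of a member of $D_a$, and likewise for $D_b$. Hence
$$\|\zeta\|_v^*\le2n\|\zeta\|,\qquad\|\zeta\|_v\le2nM\|\zeta\|\le M^2\|\zeta\|\qquad(\zeta\in E_1\oplus E_2).\tag{3.6}$$
From $\|z\|^2=\langle z,v\rangle\le\sqrt\theta\,\|z\|_v^*$ we get $\|z\|\le M$. Therefore $\|y\|_v\le\sqrt\theta+M^3$.

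Next we locate $y$. Let $\tau:=\Delta(y)>0$. For $u\in\mathcal L$ we have $\langle u,y\rangle\le\sqrt\theta\,\|u\|_v^*$, so (3.4) gives
$$\langle p_a,y\rangle\le\sqrt\theta,\qquad\langle q_a,y\rangle\le\sqrt\theta\,T,\qquad\|y\|\le2\sqrt\theta\,T.\tag{3.7}$$
By (3.5), the points $v-p_b/(2M)$ and $v-q_b/(2MT)$ lie in $K$. Thus $\Delta$ is nonnegative at their $E_0$-parts, which by (3.1) means
$$\langle q_b,y\rangle\le2M\tau,\qquad\langle p_b,y\rangle\le2MT\tau.\tag{3.8}$$
Since $\tau\le\langle p,y\rangle\langle q,y\rangle$ for both labels, $1/(4M^2T)\le\tau\le\theta T$.

Also $\|\omega_a-\omega_b\|\le\sqrt2$ implies $p_a+q_b-\bar e/4\in\mathcal L$. Hence
$$\langle\bar e,y\rangle\le4(\sqrt\theta+2M\tau)\le12M\max\{1,\tau\}.$$
Take $c:=a$ if $\tau\ge1$, and $c:=b$ otherwise. In both cases, (3.7), (3.8) and the last bound give
$$\langle p_c,y\rangle\le12M,\qquad\langle q_c,y\rangle\le12M\tau.$$

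Let $\sigma$ be the power of two with $\sigma\le\tau<2\sigma$, and let $S:=S_{c,\sigma}$. Then $\langle\bar e,Sy\rangle\le36M$ and $\Delta(Sy)\ge1$. In particular, $\|Sv\|\le37M\le M^2$.

For a suitable $\omega$ we can write $Sy=\mu p+\mu'q$, where $\mu+\mu'\le36M$ and $\mu\mu'\ge1$. Both coefficients are then at least $1/(36M)$. It follows that $y\pm h\in\mathcal L$ whenever $h\in E_0$ and $\|Sh\|\le1/(36M)$.

For such $h$ we have $\|y\pm h\|\le2\|y\|$, since $\langle y+h,y-h\rangle\ge0$. By (ii), $y':=y+2\delta\|y\|\bar e$ satisfies $y'\pm h\in K$. Now (2.4), (3.7) and the choice of $\delta$ give
$$\|h\|_v\le\sqrt\theta\,\|y'\|_v\le\sqrt\theta\,\big(\sqrt\theta+M^3+\sqrt\theta\,M\big)\le M^4.$$
Thus $\|h\|_v\le36M^5\|Sh\|$ on $E_0$. With (3.6), this gives $\|h\|_v\le M^6\|Sh\|$ on $E$, so $v\in V_{c,\sigma}$. $\square$

The next lemma says that a scaling chosen without knowledge of a label almost never fits it, even after a correction of low rank.

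**Lemma 3.3** *Let $l\ge1$ be an integer with $R:=4l\le j/16$. Fix $\iota$ and a scaling $H'$, and draw $g_1,\dots,g_R$ independently and uniformly from $\Sigma_\iota$. With probability at least $1-2^R\exp(-jR/16)$, we have*
$$\max_i\|j^{1/2}e_i^\iota\|_H^*\cdot\max_r\|g_r\|_H\ge\sqrt j/200$$
*for every scaling $H$ such that $\operatorname{rank}(H-H_0)\le l$ for some $H_0$ with $\frac14H'\preceq H_0\preceq4H'$.*

**Proof:** Let $P$ be the orthogonal projection onto a subspace of $E_\iota$ of dimension at most $j/8$. Let $g$ be uniform in $\Sigma_\iota$ and let $\gamma$ be an independent standard Gaussian vector. Then
$$\mathbb E\exp(j\|Pg\|^2/4)=\mathbb E\exp\big(\sqrt{j/2}\,\langle P\gamma,g\rangle\big)\le\mathbb E\exp(\|P\gamma\|^2/4)\le2^{j/16}.$$
By Markov's inequality, $g$ is within distance $\frac12$ of the subspace with probability at most $2^{j/16}\exp(-3j/16)\le\exp(-j/8)$.

Let $Q'$ be the principal block of $(H')^{-1}$ on $E_\iota$, and put $m:=\lfloor j/16\rfloor$. Let $U$ be spanned by eigenvectors for the $m$ largest eigenvalues of $Q'$, and let $\Pi$ project orthogonally onto $U$. Call $g_r$ *new* if its distance from $U+\operatorname{span}(g_1,\dots,g_{r-1})$ exceeds $\frac12$.

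Given its predecessors, each $g_r$ fails to be new with probability at most $\exp(-j/8)$. So with the stated probability at least $2l$ of the vectors are new. In that event, let $\Gamma$ have $2l$ new vectors as its columns. The Gram matrix $W:=\Gamma^T(I-\Pi)\Gamma$ satisfies
$$\det W\ge16^{-l},\qquad\operatorname{tr}W\le2l.$$

Now take any $H$ and $H_0$ as in the statement. Let $Q$ and $Q_0$ be the principal blocks of their inverses on $E_\iota$, and let $\beta$ and $\beta'$ be the two maxima. Then $\operatorname{tr}Q\le\beta^2$ and $\operatorname{rank}(Q-Q_0)\le l$. With eigenvalues in decreasing order, Weyl's inequality gives
$$\lambda_{m+1}(Q')\le4\lambda_{m+1}(Q_0)\le4\lambda_{m+1-l}(Q)\le\frac{4\beta^2}{m+1-l}\le\frac{128\beta^2}{j}.$$
Therefore
$$I-\Pi\preceq\lambda_{m+1}(Q')\,(Q')^{-1}\preceq512\beta^2j^{-1}Q_0^{-1}.$$

The matrix $(Q_0^{-1}-Q^{-1})\Gamma$ has rank at most $l$, so it vanishes on an $l$-dimensional subspace. Also $g_r^TQ^{-1}g_r\le\|g_r\|_H^2$, as one sees from $\langle u,g_r\rangle\le\|u\|_H^*\|g_r\|_H$ with $u=Q^{-1}g_r$. Taking the trace of $W$ on that subspace, we find that its $l$ smallest eigenvalues sum to at most $1024\,l(\beta\beta')^2/j$.

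The arithmetic-geometric mean inequality, applied to each half of the spectrum, now gives
$$16^{-l}\le\det W\le2^l\big(1024(\beta\beta')^2/j\big)^l.$$
Hence $(\beta\beta')^2\ge j/32768$. $\square$

We now combine the lemmas. Given $k$, put $l:=k+\lceil400\ln M\rceil$ and $R:=4l$, and suppose that $R\le j/16$. Since $j\ge\max\{32,n/4\}$, the failure probability in Lemma 3.3 is at most $\exp(-nl/32)\le M^{-12n}$.

Draw $a$ of type 2 and $b$ of type 1, both of length $R$, independently and uniformly. Conditionally on $a$, apply Lemma 3.3 to the vectors of $b$, with $H'=F''(v')$ for each $v'\in\mathcal N_a$. Conditionally on $b$, apply it to the vectors of $a$, with $H'=F''(v')^{-1}$ for each $v'\in\mathcal N_b$. The total failure probability is at most $2M^{-2n}<1$. Fix a pair for which no application fails, and set $(\bar x,\bar s):=(x_a,x_b)$.

Let $H\in\mathcal H_k$ be a correction of $F''(v)$. After rescaling $v$ and $H$ together, Lemma 3.2 and (2.3) give $v'\in\mathcal N_a\cup\mathcal N_b$ with $\frac14F''(v')\preceq F''(v)\preceq4F''(v')$. If $v'\in\mathcal N_a$, we use the conclusion of Lemma 3.3 for $H$. If $v'\in\mathcal N_b$, we use it for $H^{-1}$, which differs from $F''(v)^{-1}$ by rank at most $k$. Either way, there are $f\in D_a$ and $f'\in D_b$ with
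$$\|f\|_H^*\,\|f'\|_H\ge\sqrt j/200.$$

On the other hand, (2.1) applied to $2p_a+f$ and $2p_a$ gives $\alpha_{\bar x}(H)\|f\|_H^*\le4$. Similarly $\alpha_{\bar s}(H)\|f'\|_H\le4$. So $\pi(H)\le3200/\sqrt j$, and by (3.3) the loss of $H$ is at least
$$\frac1{6400}\sqrt{\frac{j}{R+1}}.$$
Here $R=O(k+\ln(n\theta))$. We also have $\langle\bar s,\bar x\rangle\le4T_a^2\le4nT_a^2\,\rho(\bar x,\bar s)$.

If instead $R>j/16$, or if $n<100$ (where we take the orthant), then $n/(k+\ln(n\theta))$ is bounded by an absolute constant. Every loss is at least one, so (1.1) holds for small $c_0$. In this case any pair with $\bar s=-F'(\bar x)$ is a witness, and it has $\langle\bar s,\bar x\rangle=\theta\le\theta\rho(\bar x,\bar s)$. This completes the proof of the lower bound.

**Theorem 3.1** *There are absolute constants $c_0,C>0$ such that, for every $n\ge2$, some polyhedral regular cone in $\mathbb R^n$ and some cone $K=K^*$ in $\mathbb R^n$ have the following property. For every $\theta$, every $\theta$-barrier $F$ and every $k\ge0$, there is a pair $(\bar x,\bar s)$ at which all scalings in $\mathcal H_k$ have loss at least*
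$$c_0\sqrt{\frac{n}{k+\ln(n\theta)}}.$$
*In particular, the bound with $k=0$ holds for all Hessians of $F$. The pair can be chosen with $\langle\bar s,\bar x\rangle\le(2^kn\theta)^C\rho(\bar x,\bar s)$.* $\square$

We turn to the upper bound. We first find a short list of scalings that serves a given $x$ for every $\bar s$. We then build a barrier that has all of them, up to constant factors, among its Hessians near $x$.

Let $K$ be any regular cone and let $F_0$ be an $n$-barrier for it. From here on, $\|\cdot\|_x$ refers to $F_0$. Let $J_x$ be the ellipsoid of largest volume in $I_x$. Call a scaling $G$ *adapted* to $x$ if
$$\{x\}\cup J_x\cup\{h:\|h\|_x\le1\}\ \subseteq\ B_G\ \subseteq\ 2I_x.$$

Use coordinates in which $J_x$ is the Euclidean unit ball, and let $\mathcal A$ be the set of matrices $A$ with $AJ_x\subseteq I_x$. John's decomposition gives
$$\|A\|_F^2=\sum c_i\|A^Tu_i\|^2\le n\qquad(A\in\mathcal A).\tag{3.9}$$
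For $A\in\mathcal A$, define
$$G_A:=\big(AA^T+I+F_0''(x)^{-1}+xx^T\big)^{-1}.$$
The squared support function of $B_{G_A}$ is the sum of those of four subsets of $I_x$. Hence $G_A$ is adapted to $x$, and $AJ_x\subseteq B_{G_A}$.

**Lemma 3.4** *For each $\lambda\ge1$ there is a list of at most $2\exp(32n^2/\lambda^2)$ scalings adapted to $x$ such that, for every $\bar s$, one of them has loss at most $4\lambda$ at $(x,\bar s)$.*

**Proof:** Choose a maximal family $\{A_i\}\subseteq\mathcal A$ whose mutual distances in the operator norm exceed $\lambda$. Its size is controlled by a known entropy estimate [7], which we derive by the Gaussian argument for the dual Sudakov inequality [9, Section 3.3].

Let $\gamma$ be the law of a matrix with independent centered Gaussian entries of variance $\lambda^2/(64n)$. The operator norm ball $U$ of radius $\lambda/2$ has $\gamma(U)\ge\frac12$ by Markov's inequality. By the symmetry of $U$ and (3.9),
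$$\gamma(A_i+U)\ge\exp(-32n\|A_i\|_F^2/\lambda^2)\,\gamma(U)\ge\tfrac12\exp(-32n^2/\lambda^2).$$
These translates are disjoint, which bounds the number of the $A_i$.

Take the list $\{G_{A_i}\}$. For any scaling $H$, write $\alpha_x(H)B_H=AJ_x$ with $A\in\mathcal A$. For some $i$,
$$AJ_x\subseteq A_iJ_x+\lambda J_x\subseteq2\lambda B_{G_{A_i}}.$$
By (2.2), $\max_i\pi(G_{A_i})\ge\pi(H)/(4\lambda)$. $\square$

Fix $\ell\in\operatorname{int}K^*$, and let $Z:=\ker\ell$ and $\Omega:=\{x\in\operatorname{int}K:\langle\ell,x\rangle=1\}$. Hilbert's metric on $\Omega$ assigns to $x,x'$ the least value of $\ln(\beta/\alpha)$ such that $\alpha x\le x'\le\beta x$, with $\alpha,\beta>0$. Let $X\subset\Omega$ be a maximal set whose mutual distances are at least 3.

Every $\bar x\in\operatorname{int}K$ can be rescaled so that $x\le\bar x\le21x$ for some $x\in X$. Then $\alpha_x(H)\le\alpha_{\bar x}(H)\le21\alpha_x(H)$ for all $H$. So losses at $(\bar x,\bar s)$ are at most 21 times those at $(x,\bar s)$.

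**Lemma 3.5** *There is an absolute constant $C_1$ with the following property. Let $0<r\le\frac1{12}$ and $\theta\ge C_1n^{10}/r^2$. Suppose that for each $x\in X$ we are given at most $(12r)^{1-n}$ scalings adapted to $x$. Then $K$ has a $\theta$-barrier $F$ such that, for each given scaling $G$, some Hessian $F''(w)$ satisfies*
$$\tfrac12\|h\|_G\le\|h\|_{F''(w)}\le6\|h\|_G\qquad\text{for all }h.\tag{3.10}$$

**Proof:** The set $\Omega_x:=\{x+z:z\in Z,\ \|z\|_x\le\frac12\}$ lies within Hilbert distance $\ln3$ of $x$. Since $2\ln3<3$, each point of $\Omega$ has a neighborhood that meets at most one $\Omega_x$ with $x\in X$.

By comparing volumes, $\{x+z:z\in Z,\ \|z\|_x\le\frac14\}$ contains at least $(12r)^{1-n}$ points at mutual $\|\cdot\|_x$-distance at least $3r$. Assign a different such point $w$ to each scaling $G$ given at $x$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,\frac14]$ and to 0 on $[1,\infty)$. Let $\epsilon\in(0,1]$ be a constant to be chosen, and put $\eta:=\epsilon r/n$. For $z\in Z$ with $\|z\|_x\le r$, define
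$$\phi(z):=\eta\sqrt{\eta^2+n^2\|z\|_G^2},\qquad\psi(w+z):=\chi(\|z\|_x^2/r^2)\,\phi(z).$$
These balls are disjoint and lie in $\Omega_x$. Setting $\psi=0$ elsewhere gives a smooth nonnegative function on $\Omega$.

We measure derivatives in $\|\cdot\|_x$, which dominates $\|\cdot\|_G$. All implied constants below are absolute. The function $\phi$ is convex and at most $2\epsilon r^2$, and $\|D^i\phi\|=O(n^i\eta^{2-i})$ for $i=1,2,3$. The $i$th derivative of the cutoff factor is $O(r^{-i})$. The product rule gives
$$\|D\psi\|=O(\epsilon),\qquad\|D^2\psi\|=O(n^2),\qquad\|D^3\psi\|=O\Big(\frac{n^4}{\epsilon r}\Big),\qquad D^2\psi[z,z]\ge-O(\epsilon)\|z\|_x^2.$$
At $w$ itself, $D\psi=0$ and $D^2\psi[z,z]=n^2\|z\|_G^2$.

Now put
$$\Psi(y):=\psi(y/\langle\ell,y\rangle),\qquad\Phi(y):=F_0(y)-n^2\ln\langle\ell,y\rangle+\Psi(y).$$
The function $\Phi$ is logarithmically homogeneous with parameter $n+n^2$, and it tends to $+\infty$ at $\partial K$. By homogeneity, it suffices to estimate its derivatives at points $y\in\Omega$. For $h\in E$, write
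$$t:=\langle\ell,h\rangle,\qquad z:=h-ty\in Z,\qquad N^2:=\|h\|_y^2+n^2t^2.$$
Differentiating $\Psi(y+\mu h)=\psi\big(y+\frac{\mu}{1+\mu t}z\big)$ at $\mu=0$ gives
$$\begin{aligned}D^2\Psi[h,h]&=D^2\psi[z,z]-2tD\psi[z],\\ D^3\Psi[h,h,h]&=D^3\psi[z,z,z]-6tD^2\psi[z,z]+6t^2D\psi[z].\end{aligned}$$

These terms vanish unless $y$ lies in some $\Omega_x$. In that case (2.3) gives $\|z\|_x\le2(\|h\|_y+\sqrt n\,|t|)\le3N$, and also $|t|\le N$. So a small absolute $\epsilon$ ensures that, everywhere on $\Omega$,
$$D^2\Phi[h,h]\ge N^2/2,\qquad|D^3\Phi[h,h,h]|=O(n^4/r)\,N^3.$$
Hence $F:=\theta\Phi/(n+n^2)$ is a $\theta$-barrier if $C_1$ is large enough.

At $y=w$ we have
$$n^{-2}D^2\Phi(w)[h,h]=n^{-2}\|h\|_w^2+t^2+\|z\|_G^2.\tag{3.11}$$
Since $\|w\|_G\le\|x\|_G+\|w-x\|_x\le\frac54$, we get $\|h\|_G\le\|z\|_G+\frac54|t|$. So (3.11) is at least $\frac14\|h\|_G^2$. In the other direction,
$$|t|\le|h|_x\le2\|h\|_G,\qquad\|z\|_G\le\tfrac72\|h\|_G,\qquad\|h\|_w\le2n|h|_x\le4n\|h\|_G.$$
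So (3.11) is at most $36\|h\|_G^2$. Replacing $w$ by a suitable positive multiple gives (3.10). $\square$

Now let $\theta\ge n^{11}$. If $\theta$ is below any fixed constant $\theta_0$, then (1.2) holds for $F=(\theta/n)F_0$ by Lemma 2.1. We may therefore assume that $\theta$ is large.

Put $r:=(C_1n^{10}/\theta)^{1/2}\le\sqrt{C_1}\,\theta^{-1/22}$. Then $12r\le\frac12\theta^{-1/24}$, and so $(12r)^{1-n}\ge2\theta^{n/48}$. With
$$\lambda:=\max\{1,\ 40\sqrt{n/\ln\theta}\},$$
the lists of Lemma 3.4 are short enough for Lemma 3.5. Let $F$ be the resulting barrier.

Given $(\bar x,\bar s)$, choose $x\in X$ as above, a listed $G$ of loss at most $4\lambda$ at $(x,\bar s)$, and $w$ satisfying (3.10). The loss of $F''(w)$ at $(\bar x,\bar s)$ is at most
$$21\cdot12\cdot4\lambda.\tag{3.12}$$
This is less than $n\theta$ for large $\theta$, so $F''(w)$ and its rank-$k$ corrections belong to $\mathcal H_k$.

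To make use of the correction, take $H$ with loss at most 2 at $(x,\bar s)$, and write $\alpha_x(H)B_H=AJ_x$. Let $\hat A$ be the truncation of $A$ to its $k$ largest singular values. Then $\hat AJ_x\subseteq I_x$, and by (3.9) the operator norm of $A-\hat A$ is at most $\sqrt{n/(k+1)}$. The scaling
$$\hat H:=\big(F''(w)^{-1}+\hat A\hat A^T\big)^{-1}$$
differs from $F''(w)$ by rank at most $k$. Since $\frac16J_x\subseteq B_{F''(w)}\subseteq4I_x$, we have
$$B_{\hat H}\subseteq5I_x,\qquad AJ_x\subseteq\big(1+6\sqrt{n/(k+1)}\big)B_{\hat H}.$$
By (2.2), the loss of $\hat H$ at $(\bar x,\bar s)$ is at most $210\,(1+6\sqrt{n/(k+1)})$. The smaller of this bound and (3.12) gives our second theorem.

**Theorem 3.2** *There is an absolute constant $C$ such that, for every regular cone of dimension $n\ge2$ and every $\theta\ge n^{11}$, some $\theta$-barrier $F$ satisfies*
$$\Lambda_k(F)\le C\max\left\{1,\sqrt{\frac n{k+\ln\theta}}\right\}\qquad\text{for all }k\ge0.\qquad\square$$

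The ratio $\langle\bar s,\bar x\rangle/\rho(\bar x,\bar s)$ measures how badly a pair is centered. On the orthant it equals $\sum_i\bar x_i\bar s_i/\min_i\bar x_i\bar s_i$. For $k=0$, the pairs in Theorem 3.1 have a ratio polynomial in $n$ and $\theta$. Some power of $\theta$ is unavoidable here, as the next result shows.

**Proposition 3.1** *For every regular cone and every $\beta\ge1$, there is a barrier with parameter $O(n^{10}\beta^8)$ that has a Hessian of loss $O(1)$ at every pair with $\langle\bar s,\bar x\rangle\le\beta\rho(\bar x,\bar s)$.*

**Proof:** Put $\beta':=21\beta$. It suffices to treat $x\in X$ and $s$ in
$$S_x:=\{s\in\operatorname{int}K^*:\langle s,x\rangle=1,\ \rho(x,s)\ge1/\beta'\}.$$
By (2.1), $\rho(x,s)\langle u,h\rangle\le\langle u,x\rangle\langle s,h\rangle$ for $u\in K^*$ and $h\in K$. So $s'\le\beta's$ for all $s,s'\in S_x$.

If $S_x$ is nonempty, fix $s_0\in S_x$ and take a $1/(2\beta')$-net of $S_x$ in the norm $|\cdot|_{s_0}$, with at most $(1+4\beta'^2)^n$ points. Each $s\in S_x$ then has a net point $s'$ with $\frac12s\le s'\le\frac32s$. Losses at $(x,s)$ are at most three times those at $(x,s')$.

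For each net point, (2.2) supplies an adapted scaling $G_A$ of loss at most 4. Now apply Lemma 3.5 with $r=1/(300\beta'^4)$. $\square$

## 4 Discussion

On a symmetric cone, one family of Hessians, indexed by the points of $K$, solves Todd's problem for all primal-dual pairs at once. Theorem 3.1 shows that on other cones such a family can be too small. A good scaling may have to carry independent information about $\bar x$ and about $\bar s$, while self-concordance limits how many different Hessians fit in a region of the cone. By Theorem 3.2, this count determines the worst-case order when $\theta\ge n^{11}$. In that range, a correction of rank $k$ is worth as much, up to constant factors, as multiplying the parameter by $\exp(k)$.

These results concern the size of inscribed ellipsoids, and they imply no lower bound on the number of iterations of an algorithm. We have not optimized the constants, so Theorem 3.1 is informative only in high dimension. The barriers of Theorem 3.2 are not claimed to be efficiently computable.

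Three questions remain open.

1. What is the right order for $n\le\theta<n^{11}$? In this range we have the lower bound (1.1), but not a matching upper bound.
2. Does (1.1) hold for all barriers on some hyperbolicity cone of degree polynomial in $n$? Our polyhedral cone is a hyperbolicity cone, but we have no polynomial bound on its degree. The theorem therefore does not evaluate the particular Hessian proposed in [15] for hyperbolic barriers.
3. Can one do better by combining Hessians at several points, as the integral scalings of [11] do? Lemma 3.2 uses the fact that there is only one point $v$, so our argument leaves this possibility open.
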